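# Complete Identification in Linear Structural Causal Models with Adaptive Cutsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that auxiliary cutsets become a complete identification method once the covariance matrix is allowed to choose them. One algorithm, using polynomially many arithmetic operations, recovers every function of the path coefficients that is identified at all parameter values. It also recovers every polynomial effect that is identified under any open assumption on those coefficients. We then give an exact graphical criterion for partial effects, and prove that deciding it is coNP-complete, even when only one variable is held fixed.

## 1. Introduction

The instrumental variable is among the oldest tools for drawing causal conclusions from observational data (Wright, 1928). It expresses an effect as a ratio of two covariances, with the proviso that the denominator must not vanish. For a single instrument, this is a relevance assumption that a scientist can understand and defend. In larger models the denominators are determinants that mix causal effects with unobserved confounding, and it is much less clear what has been assumed.

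We study this issue in acyclic linear structural causal models (SCMs). The observed variables satisfy $X=\Lambda^TX+\epsilon$, where $\Lambda$ holds the direct effects and the errors $\epsilon$ are Gaussian with covariance $\Omega$. A graph says which entries of $\Lambda$ and $\Omega$ must be zero, and the data determine $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

Most work on these models concerns *generic* identification, which disregards a null set of pairs $(\Lambda,\Omega)$. Instrumental sets (Brito & Pearl, 2002), half-treks (Foygel et al., 2012) and auxiliary variables (Chen et al., 2016) give sufficient conditions. The ACID algorithm of Kumor et al. (2020) brings these together by finding, for each variable, an *auxiliary cutset* whose partial effects can be subtracted out. More recently, a complete efficient algorithm was found for tree-shaped models (Gupta & Bläser, 2024), and all formulas of bounded degree can be found in quasi-polynomial time (Hollering et al., 2026). For generic non-Gaussian errors, Tramontano et al. (2024) give a complete criterion.

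The standard definition of identification disregards nothing: any two models that agree on the data must agree on the query (Pearl, 2000). Drton et al. (2011) characterized the graphs in which all of $\Lambda$ is identified in this sense, and gave a rational inverse for them. In other graphs, one might evaluate an identified query by first finding some model that fits $\Sigma$. This means solving quadratic equations, and even deciding whether their solution is unique is hard for $\forall\mathbb R$, a class containing coNP (Dörfler et al., 2024).

The auxiliary cutset suggests another route. It is read off the graph, so it has nothing to offer when its determinant vanishes, although a different cutset might still work there. We ask: *if the data may choose the cutsets, is anything identified that their partial effects miss?* We show that nothing is. Our contributions are:

- We give an algorithm, ADAPT, that computes a cutset and its partial effects for every node in $O(n^5)$ arithmetic operations. Its output determines **every identified function of $\Lambda$**. For polynomial queries it remains complete under any open assumption on $\Lambda$, such as relevance, sign restrictions or genericity, without being told the assumption.
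- We derive an exact graphical criterion for partial and path-specific effects, and show that deciding whether **a single partial effect** is identified is **coNP-complete**. In contrast, the problem is easy for direct effects, total effects, and all partial effects of a set taken together.

Throughout, the confounding allowed by the graph is unrestricted. ADAPT therefore does not subsume ACID, which also uses instruments that work for almost all $\Omega$ but not for all. Appendix A.3 shows what it costs to assume that error covariances are nonzero.

## 2. Preliminaries

Let $G=(V,D,B)$ have nodes $V=\{1,\dots,n\}$ in topological order, arrows $D$ and bidirected edges $B$. We write $Pa(v)$ for the parents of $v$, and call nodes joined by a bidirected edge *siblings*. The *c-components* of $W\subseteq V$ are the connected components of the bidirected graph induced on $W$. If there is only one, $W$ is *c-connected*.

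We identify a vector $k\in\mathbb R^V$ with the variable $k^TX$, and write $\langle k,k'\rangle=k^T\Sigma k'$. The unit vector $e_v$ is then $X_v$, and the column $\ell_v$ of $L=I-\Lambda$ is $\epsilon_v$. Define

$$P_v=\operatorname{span}\{e_p:p\in Pa(v)\},\qquad E_W(\Lambda)=\operatorname{span}\{\ell_w:w\in W\}.$$

Choosing $\Lambda\in\mathbb R^D$ amounts to choosing each $\ell_v\in e_v+P_v$. We say that $\Lambda$ **fits** a positive definite $\Sigma$ if $\langle\ell_u,\ell_v\rangle=0$ for all distinct non-siblings $u,v$. Equivalently, $\Omega=L^T\Sigma L$ has the zeros required by $G$.

### 2.1. Identification under assumptions

**Definition 2.1.** *Let $\mathcal O\subseteq\mathbb R^D$ be open. A function $f$ is **identified under $\mathcal O$** if $f(\Lambda)=f(\Lambda')$ whenever $\Lambda,\Lambda'\in\mathcal O$ fit a common $\Sigma$. When $\mathcal O=\mathbb R^D$, we simply say that $f$ is **identified**.*

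The set $\mathcal O$ may say that certain effects are nonzero, positive or small. Taking the complement of a hypersurface expresses generic coefficients with arbitrary confounding.

### 2.2. Partial effects and auxiliary variables

For $H\subseteq D$, the *path-specific effect* $\delta^H_{ab}$ sums the products of coefficients along the directed paths from $a$ to $b$ that use only arrows of $H$ (Avin et al., 2005). The *partial effect* $\delta_{ab.C}$ is the case in which $H$ consists of the arrows not pointing into $C$. It is the effect of $a$ on $b$ with $C\setminus\{a\}$ held fixed. The total effect is $\delta_{ab}=\delta_{ab.\emptyset}$.

Following Kumor et al. (2020), the *unremoved ancestors* $U$ of $v\notin C$ are the nodes, including $v$, that have a directed path to $v$ disjoint from $C$. Substituting their structural equations into that of $v$ gives the *auxiliary variable*

$$v^\dagger:=e_v-\sum_{c\in C}\delta_{cv.C}\,e_c=\sum_{u\in U}\delta_{uv.C}\,\ell_u. \tag{1}$$

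Since $L_{UU}$ is invertible, $v^\dagger$ is the only vector of $E_U(\Lambda)$ that agrees with $e_v$ in the entries indexed by $U$. The span $E_U(\Lambda)$ thus determines the partial effects of $C$ on $v$.

## 3. Identification with the Adaptive Cutset

We first show by example why the cutset has to depend on the data. We then describe the changes to one equation that confounding can conceal, and finally give an algorithm that determines $\Lambda$ up to sequences of such changes. Proofs are in the appendix.

### 3.1. Cutsets that depend on the data

Consider the model

$$a\to d\to c\to b,\qquad d\to b,\qquad c\leftrightarrow d\leftrightarrow b. \tag{2}$$

The coefficient $\lambda_{ad}$ is found by regression. If it is nonzero, $a$ is an instrument for $\lambda_{dc}$, which lets us form $\epsilon_c$. The instruments $a$ and $\epsilon_c$ then give $\lambda_{db}$ and $\lambda_{cb}$, so the cutset for $b$ is $\{d,c\}$. If $\lambda_{ad}=0$, both steps fail, and the cutset retreats to $\{a\}$.

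The partial effect $\delta_{ab.c}=\lambda_{ad}\lambda_{db}$ is nevertheless identified. In the first case we know both factors, and in the second we know that one is zero. Its companion $\delta_{cb.a}=\lambda_{cb}$ turns out not to be identified. One partial effect of a set can therefore be identified without the others, by different arguments at different $\Sigma$.

### 3.2. Changes that confounding can hide

Every $k\in P_v$ has a unique expansion $k=\sum_{u<v}\gamma_u\ell_u$ in the errors. Its **support** is $\operatorname{supp}_\Lambda(k)=\{u:\gamma_u\ne0\}$, which depends only on $k$ and the columns before $v$.

**Definition 3.1.** *A vector $k\in P_v$ is a **hidden direction** for $v$ at $\Lambda$ if $\operatorname{supp}_\Lambda(k)\cup\{v\}$ is c-connected.*

The name is justified by the following extension of a construction of Drton et al. (2011, Lemmas 4 and 5).

**Lemma 3.1.** *If $k$ is a hidden direction for $v$ at $\Lambda$, then all the matrices obtained by replacing $\ell_v$ with $\ell_v+tk$, $t\in\mathbb R$, fit one common $\Sigma$.*

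Hidden directions obstruct identification, but it is not evident that they are the only obstruction. Two models with the same $\Sigma$ can differ in many equations at once, and changing one equation alters which directions are hidden for the later ones.

### 3.3. Assembling the pieces: the ADAPT algorithm

The algorithm keeps an affine space $A_v$ of candidates for each error $\ell_v$, and a set $U_v$ of errors that may be mixed into those candidates. If $U_v$ is not c-connected, the components away from $v$ supply instruments. We may not know their errors one by one, but we will know their span, which suffices.

Using residuals as instruments goes back at least to Hausman & Taylor (1983), and splitting by c-components to Tian (2005). The new step is to recompute $U_v$ from the remaining candidates.

**Algorithm 1 (ADAPT).** *Input: $G$ and a matrix $\Sigma$ that some $\Lambda$ fits.*

For $v=1,\dots,n$:

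1. Set $A_v\leftarrow e_v+P_v$.
2. Let $K_v$ be the linear space parallel to $A_v$.
3. Let $U_v$ be the union of $\{v\}$ and all $U_u$ with $u\in\operatorname{supp}_{\hat\Lambda}(k)$ for some $k\in K_v$.
4. Let $J$ be the union of the c-components of $U_v$ that do not contain $v$.
5. If $J\ne\emptyset$, keep only those $\ell\in A_v$ with $\langle\ell,\hat\ell_j\rangle=0$ for all $j\in J$, and go to step 2.
6. Choose any $\hat\ell_v\in A_v$ as column $v$ of $I-\hat\Lambda$, and set $C_v\leftarrow Pa(U_v)\setminus U_v$.

Return $\hat\Lambda$, the sets $C_v$, and $\mathcal A=A_1\times\dots\times A_n$.

We call $C_v$ the **adaptive cutset** of $v$, and $\mathcal A$, viewed as an affine subspace of $\mathbb R^D$, the **cell** of $\Sigma$. The matrix $\hat\Lambda$ need not fit $\Sigma$, which is how the algorithm avoids quadratic equations.

**Theorem 3.1.** *ADAPT uses $O(n^5)$ arithmetic operations and zero tests. Its cell and cutsets do not depend on the choices in step 6. The cell contains every $\Lambda$ that fits $\Sigma$, and*

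$$\mathcal A=\{\Lambda:\ \delta_{cv.C_v}(\Lambda)=\delta_{cv.C_v}(\hat\Lambda)\ \text{ for all } v\in V,\ c\in C_v\}.$$

*As $\Sigma$ varies, the cells partition $\mathbb R^D$.*

In model (2), the hyperplane $\lambda_{ad}=0$ is one cell, and every other cell is a single point. Our main result says that the cell is all that can be identified.

**Theorem 3.2.** *Let $\mathcal O\subseteq\mathbb R^D$ be open.*

*(a) If $\mathcal O$ is convex, an arbitrary function is identified under $\mathcal O$ if and only if it is constant on $\mathcal A\cap\mathcal O$ for every cell $\mathcal A$.*

*(b) For any $\mathcal O$ and any polynomial $f$, the following are equivalent:*

1. *$f$ is identified under $\mathcal O$;*
2. *$f$ is constant on every cell that meets $\mathcal O$;*
3. *at every $\Lambda\in\mathcal O$, the derivative of $f$ along every hidden direction is zero.*

Consequently, $f(\hat\Lambda)$ is the true value of $f$ whenever $f$ is identified, and also whenever $f$ is a polynomial identified under some open set containing the true $\Lambda$. A single run serves all such queries and assumptions. Conversely, if a polynomial varies on the returned cell, then no open assumption satisfied by the true $\Lambda$ identifies it.

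## 4. Identification of partial effects

ADAPT evaluates an identified effect from $\Sigma$. We now ask whether the effect is identified, given only the graph. Let $R\subseteq D$ be a set of *relevant* arrows, assumed to have nonzero coefficients, and let $\mathcal O_R$ be the corresponding open set. With $R=\emptyset$ nothing is assumed, and with $R=D$ every arrow stands for a real effect.

The following sets are the possible supports of hidden directions, with $v$ added.

**Definition 4.1.** *A **trap** with root $v$ is a set $U\ni v$ such that:*

1. *$U$ is c-connected;*
2. *every node of $U\setminus\{v\}$ has a child in $U$;*
3. *if a node outside $U$ has exactly one arrow into $U$, that arrow points to $v$ or is not relevant.*

The first two conditions describe the vertex sets of C-trees (Shpitser & Pearl, 2006; Drton et al., 2011). The third is a form of the zero forcing rule, which van Waarde et al. (2020) adapted to the identification of dynamical networks.

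To tell whether a trap disturbs $\delta^H_{ab}$, we label the nodes in reverse topological order. Nodes after $v$ get label $0$, and $v$ gets label $v$. An arrow $q\to s$ *carries* the label of $s$ if it is in $H$, and carries $0$ otherwise. A node $q<v$ is labelled as follows:

- If an arrow from $q$ to $V\setminus U$ carries a nonzero label, or two arrows from $q$ into $U$ carry different labels, then $q$ gets the new label $q$.
- Otherwise, $q$ gets the common label of its arrows into $U$ if $q\in U$, and gets $0$ if $q\notin U$.

**Theorem 4.1.** *The effect $\delta^H_{ab}$ fails to be identified under $\mathcal O_R$ if and only if some trap with root $v\neq a$ gives $a$ a nonzero label, where $v=b$ or $H$ contains a path from $v$ to $b$.*

For $\delta_{ab.c}$ in model (2), with $R=\emptyset$, the trap $\{d,c,b\}$ gives $b,c,d,a$ the labels $b,b,d,0$, so it does no harm.

Each node $v$ is the root of a largest trap $T(v)$, which can be found in polynomial time. For the familiar queries it is the only trap that matters.

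**Corollary 4.1.** *Under $\mathcal O_R$:*

*(a) The effects $\delta_{cb.C}$, $c\in C$, are all identified if and only if $T(v)\cap C=\emptyset$ for every unremoved ancestor $v$ of $b$. The case $C=\{a\}$ decides the total effect $\delta_{ab}$.*

*(b) The direct effect $\lambda_{ab}$ is identified if and only if $T(b)\setminus\{b\}$ contains neither $a$ nor a child of $a$.*

A partial effect lies between the total effect and the direct effect, so one might expect a similar test for it. Unless P = NP, there is none.

**Theorem 4.2.** *Deciding whether $\delta_{ab.C}$ is identified under $\mathcal O_R$ is coNP-complete. Hardness holds already for $|C|=1$, both when $R=\emptyset$ and when $R=D$.*

In the hard instances the total effect of $a$ on $b$ is a regression coefficient. The difficulty lies entirely in splitting it into the part that passes through one mediator and the part that does not.

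## 5. Conclusion

The partial effects of adaptive cutsets contain everything that is identified about the coefficients of a linear SCM under unrestricted confounding. They can be computed by linear algebra, although recognizing from the graph whether one partial effect is identified is coNP-complete. ADAPT relies on exact zero tests in the population covariance, and we make no claim about its behavior in finite samples.

## A. Appendix

Section A.1 proves the results of Section 3, and Section A.2 those of Section 4. Section A.3 treats assumptions on bidirected edges. We repeatedly use the fact that finitely many nonempty Zariski-open subsets of a real affine space have a dense intersection.

### A.1. Adaptive Cutsets

*Proof of Lemma 3.1.* Write $k=L\gamma$ and $S=\operatorname{supp}_\Lambda(k)$. Take the Laplacian of the bidirected graph on $S\cup\{v\}$, and delete row and column $v$ to obtain $N$. Since this graph is connected, $N$ is positive definite. Moreover, $N\mathbf 1$ is the indicator of the siblings of $v$ in $S$. Put

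$$\Omega_{SS}=\operatorname{diag}(\gamma_S)^{-1}\,N\,\operatorname{diag}(\gamma_S)^{-1},$$

and let $\Omega$ agree with the identity elsewhere. Then $\Omega$ is positive definite and has the required zeros, so $\Lambda$ fits $\Sigma=L^{-T}\Omega L^{-1}$. For every non-sibling $u$ of $v$ we have $\langle\ell_u,k\rangle=(\Omega\gamma)_u=0$. Adding $tk$ to $\ell_v$ therefore preserves the fit. □

In a run of ADAPT, call a set *closed* if it is a union of sets $U_u$ of nodes whose processing has finished.

**Lemma A.1.** *The loop for $v$ ends within $n$ passes. Each execution of step 5 with $J\neq\emptyset$ replaces $K_v$ by $K_v\cap E_{J'}(\hat\Lambda)$, where $J'=U_v\setminus(J\cup\{v\})$, and the next $U_v$ lies in $J'\cup\{v\}$. When the loop ends:*

*(a) $\ell_v\in A_v$ for every $\Lambda$ that fits $\Sigma$;*

*(b) $U_v$ is c-connected, its last node is $v$, and $u\in U_v$ implies $U_u\subseteq U_v$;*

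*(c) for every closed $W$, the span $E_W$ is the same for all choices of columns $\ell_w\in A_w$.*

The nesting in (b) is the counterpart of Theorem 3.4 of Kumor et al. (2020).

*Proof.* We use induction on $v$. Let $\Lambda$ fit $\Sigma$, and consider one pass. By step 3 and (b) for earlier nodes, every $u\in U_v\setminus\{v\}$ has $U_u\subseteq U_v\setminus\{v\}$. Being c-connected, $U_u$ lies in one c-component of $U_v$. Hence both $J$ and $J'$ are closed. By (a) and (c) for earlier nodes, $E_J$ and $E_{J'}$ are the same for $\hat\Lambda$ and $\Lambda$.

No bidirected edge joins $J$ to $J'\cup\{v\}$, so $E_J$ is orthogonal to $E_{J'}$ and to $\ell_v$. Step 5 thus retains $\ell_v$, proving (a).

We have $K_v\subseteq E_J\oplus E_{J'}$. Since $\Sigma$ is positive definite, a vector of this sum is orthogonal to $E_J$ exactly when it lies in $E_{J'}$. This gives the update of $K_v$. As $J'$ is closed, the next $U_v$ lies in $J'\cup\{v\}$, so the loop ends within $n$ passes. At the end $J=\emptyset$, which gives (b).

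Finally, if $W$ is closed and $w\in W$, then $A_w=\hat\ell_w+K_w\subseteq E_{U_w}(\hat\Lambda)\subseteq E_W(\hat\Lambda)$. Any choice of columns gives $|W|$ independent vectors in $E_W(\hat\Lambda)$, which proves (c). □

*Proof of Theorem 3.1.* There are at most $n^2$ passes. Each takes $O(n^3)$ operations, since step 3 need only inspect a basis of $K_v$. Lemma A.1(a) shows that $\mathcal A$ contains every fitting $\Lambda$.

In step 3, $U_v\setminus\{v\}$ is the smallest closed set whose span contains $K_v$, and step 5 uses only the span $E_J$. By Lemma A.1(c), neither depends on the choices in step 6.

For the partition, let $\Lambda'\in\mathcal A$, and let $\Sigma'$ be any matrix that $\Lambda'$ fits. The runs on $\Sigma$ and $\Sigma'$ may both choose $\hat\Lambda=\Lambda'$. The update $K_v\leftarrow K_v\cap E_{J'}(\Lambda')$ does not involve the covariance matrix, so both runs end with the same $K_v$ and with $A_v=\ell'_v+K_v$. Two cells that meet are therefore equal. Every $\Lambda$ fits some matrix, so the cells cover $\mathbb R^D$.

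It remains to describe $\mathcal A$ by partial effects. We first claim that every $u\in U_v\setminus\{v\}$ has a child in $U_v$. Suppose $u$ is in the support of $k=\hat L\gamma\in K_v$. Either $u\in Pa(v)$, or $0=k_u=\gamma_u-\sum_s\hat\lambda_{us}\gamma_s$ and $u$ has a child in that support. The other nodes of $U_v\setminus\{v\}$ are covered by induction. It follows that $U_v$ is the set of unremoved ancestors of $v$ for $C_v$.

By (1), the spans $E_{U_v}$ determine the partial effects. Conversely, the partial effects determine the vectors $u^\dagger$, $u\in U_v$. These are independent by triangularity and lie in $E_{U_v}$, so they span it. Hence $\Lambda$ has the same partial effects as $\hat\Lambda$ exactly when $E_{U_v}(\Lambda)=E_{U_v}(\hat\Lambda)$ for all $v$.

This holds on $\mathcal A$ by Lemma A.1(c). Conversely, it implies $\ell_v-\hat\ell_v\in P_v\cap E_{U_v\setminus\{v\}}(\hat\Lambda)$. That space lies in $K_v$, because every $J'$ used for $v$ contains the final $U_v\setminus\{v\}$. Thus $\Lambda\in\mathcal A$. □

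The next lemma is the key to completeness. At a particular point of a cell, the directions in $K_v$ need not be hidden. Almost all of them become hidden after the earlier equations are perturbed within the cell.

**Lemma A.2.** *For every cell $\mathcal A$ and node $v$, the pairs $(\Lambda,k)\in\mathcal A\times K_v$ with $\operatorname{supp}_\Lambda(k)=U_v\setminus\{v\}$ form a nonempty Zariski-open set. For each such pair, $k$ is a hidden direction at $\Lambda$.*

*Proof.* The entries of $\gamma=L^{-1}k$ are polynomials on $\mathcal A\times K_v$. By Lemma A.1(c), they vanish outside $U_v\setminus\{v\}$. We show by induction on $v$ that $\gamma_w\not\equiv0$ for every $w\in U_v\setminus\{v\}$.

By step 3, there is $u<v$ with $w\in U_u$ and $\gamma_u\not\equiv0$. If $w=u$ we are done. Otherwise, the induction hypothesis lets us choose $\Lambda\in\mathcal A$, $k=L\gamma\in K_v$ and $k'=L\gamma'\in K_u$ with $\gamma_u\gamma'_w\ne0$. Replacing $\ell_u$ by $\ell_u+tk'$ keeps us in $\mathcal A$, and the expansion of $k$ becomes

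$$k=\gamma_u(\ell_u+tk')+\sum_{x\ne u}(\gamma_x-t\gamma_u\gamma'_x)\,\ell_x.$$

The coefficient of $\ell_w$ varies with $t$, so $\gamma_w\not\equiv0$. The last claim follows from Lemma A.1(b). □

*Proof of Theorem 3.2.* Two matrices that fit a common $\Sigma$ lie in one cell. This proves sufficiency in (a) and 2 ⇒ 1 in (b).

For necessity in (a), let $f$ be identified under $\mathcal O$. Since $\mathcal A\cap\mathcal O$ is connected, it suffices to show that $f$ is constant on each product $\mathcal N\subseteq\mathcal A\cap\mathcal O$ of open balls in the spaces $A_v$.

Given $\Lambda,\Lambda^*\in\mathcal N$, replace the columns of $\Lambda$ by those of $\Lambda^*$ one at a time, in topological order. All intermediate matrices lie in $\mathcal N$. Step $v$ moves in the direction $\ell_v^*-\ell_v$, and the earlier columns are then $\ell^*_1,\dots,\ell^*_{v-1}$.

Fix $\Lambda$. By Lemma A.2, all these directions are hidden for $\Lambda^*$ in a nonempty Zariski-open subset of $\mathcal A$. For such $\Lambda^*\in\mathcal N$, Lemma 3.1 shows that each step preserves $f$, so $f(\Lambda)=f(\Lambda^*)$. Any two points of $\mathcal N$ admit a common such $\Lambda^*\in\mathcal N$, so $f$ is constant on $\mathcal N$.

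In (b), 1 ⇒ 3 follows from Lemma 3.1 and the openness of $\mathcal O$. For 3 ⇒ 2, let $\mathcal A$ meet $\mathcal O$. The derivative of $f$ at $\Lambda$ along $k$ in column $v$ is a polynomial on $\mathcal A\times K_v$. By Lemma A.2 it vanishes on a nonempty open set, hence everywhere. This holds for each $v$, so $f$ is constant on $\mathcal A$. □

### A.2. Partial Effects

*Proof of Theorem 4.1.* We apply condition 3 of Theorem 3.2(b). A path uses at most one arrow into $v$, so the derivative of $\delta^H_{ab}$ along $k\in P_v$ is

$$-\Big(\sum_{p\to v\in H}\delta^H_{ap}\,k_p\Big)\,\delta^H_{vb}. \tag{3}$$

It vanishes if $v=a$, so assume $v\ne a$.

*Normalization.* Let $k=L\gamma$ have support $S$, and put $U=S\cup\{v\}$. Let $\rho_u=\gamma_u$ for $u\in S$, and $\rho_u=1$ otherwise. Define arrow weights $w_{qs}=\lambda_{qs}\rho_s/\rho_q$ for $s\ne v$, and $w_{pv}=k_p/\rho_p$. The equation $k=L\gamma$ becomes

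$$\sum_{s\in U:\ q\to s}w_{qs}=\begin{cases}1,&q\in S,\\0,&q\notin S.\end{cases} \tag{4}$$

The bracket in (3) equals $\rho_aF_a(w)$, where $F_q$ sums the products of weights along the paths in $H$ from $q$ to $v$.

Conversely, let $S$ be any set of nodes before $v$. Every solution of (4) arises in this way, with $\gamma$ the indicator of $S$ and arbitrary nonzero coefficients on the arrows into $v$.

*Which supports occur.* The solutions of (4) form a product $Y=\prod_qY_q$, where $Y_q$ is an affine space of weights for the arrows leaving $q$. It is nonempty exactly when condition 2 of Definition 4.1 holds. A weight $w_{qs}$ vanishes throughout $Y_q$ exactly when $q\notin U$ and $q\to s$ is the only arrow from $q$ into $U$. Thus $U$ comes from a hidden direction at a point of $\mathcal O_R$ exactly when it is a trap, and the weights arising from such points are then dense in $Y$.

The factor $\delta^H_{vb}$ involves only arrows leaving $v$ or later nodes, which (4) does not constrain. It is a nonzero polynomial exactly when $v=b$ or $H$ has a path from $v$ to $b$. It remains to decide whether $F_a$ vanishes on $Y$.

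*The labels.* We proceed one node at a time, as in the identity test of Raz & Shpilka (2005). We claim that two nodes have the same label exactly when their polynomials agree on $Y$, with label $0$ standing for the zero polynomial.

This holds for $F_v=1$, and for $F_q=0$ when $q>v$. For $q<v$,

$$F_q=\sum_{q\to s}w_{qs}F_{qs},\qquad F_{qs}=\begin{cases}F_s,&q\to s\in H,\\0,&\text{otherwise,}\end{cases}$$

and the $F_{qs}$ involve only arrows leaving nodes after $q$. The directions of $Y_q$ are generated by changing the weight of one arrow to $V\setminus U$, and by shifting weight between two arrows into $U$. So $F_q$ depends on the factor $Y_q$ exactly when $q$ gets a new label. In that case it differs from zero and from every $F_s$ with $s>q$.

Otherwise, the arrows to $V\setminus U$ contribute nothing and those into $U$ share one polynomial. By (4), $F_q$ equals that polynomial if $q\in U$, and zero if $q\notin U$. This proves the claim and the theorem. □

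*Proof of Corollary 4.1.* To compute $T(v)$, start from $W=V$ and repeatedly delete a node $s\neq v$ that meets one of these conditions:

- it lies outside the c-component of $v$ in $W$;
- it has no child in $W$;
- some $q\notin W$ has a relevant arrow $q\to s$ as its only arrow into $W$.

No deletion removes a node of a trap with root $v$, and the final set is such a trap.

For (a), let $H$ consist of the arrows not pointing into $C$. A root with a path in $H$ to $b$ either lies in $C$ or is an unremoved ancestor of $b$. A root in $C$ gives all other nodes label $0$, so consider a trap $U$ with root $v\notin C$.

If $U\cap C=\emptyset$, reverse induction gives label $v$ to all of $U$ and label $0$ to all other nodes, including those of $C$. If $U\cap C\neq\emptyset$, the same induction applies down to the last node of $U\cap C$, which gets label $v$. Theorem 4.1 now gives (a).

For (b), take $H=\{a\to b\}$. The root must be $b$. The node $a$ gets a nonzero label exactly when it lies in $U$ or has a second arrow into $U$. □

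*Proof of Theorem 4.2.* By Theorem 4.1, a trap certifies non-identification and can be checked in polynomial time. So the problem is in coNP.

For hardness, take a CNF formula with variables $x_1,\dots,x_r$ and $m$ clauses. By adding the clauses $x_i\vee\neg x_i$, we may assume that every literal occurs. Build a graph as follows.

1. For each occurrence of a literal, create a *gate* with nodes $p,g,g',d$, arrows $p\to g\to d$ and $p\to g'\to d$, and edges $g\leftrightarrow d\leftrightarrow g'$.
2. Create nodes $a=t_0,t_1,\dots,t_r$. Join $t_{i-1}$ to $t_i$ by two branches, one for $x_i$ and one for $\neg x_i$. A branch passes through all gates of its literal in series, with an arrow from $t_{i-1}$ to the first $p$, from each $d$ to the next $p$, and from the last $d$ to $t_i$.
3. Add $t_r\to c\to b$ and $t_r\to b$, and an arrow $d\to b$ from every gate.
4. Let layer $0$ be $\{c\}$, layer $j$ the nodes $d$ of the gates of clause $j$, and layer $m+1$ be $\{b\}$. Join every two nodes in consecutive layers by a bidirected edge.

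We show that, for every $R$, the effect $\delta_{ab.c}$ fails to be identified under $\mathcal O_R$ exactly when the formula is satisfiable.

The node $a$ has no parents or siblings, so $\delta_{ab}$ and $\delta_{ac}$ are regression coefficients and are identified. Also $\delta_{ab.c}=\delta_{ab}-\delta_{ac}\lambda_{cb}$. By Theorem 3.2(b), failure is therefore equivalent to the following statement:

(∗) At some $\Lambda\in\mathcal O_R$ with $\delta_{ac}\ne0$, there is a hidden direction $k=L\gamma$ for $b$ with $k_c\ne0$.

Assume (∗). Call a gate *dead* if $\delta_{pd}=0$. We have $\gamma_c=k_c\neq0$, so the support contains $c$. To be c-connected to $b$, it must contain a node $d$ of every clause.

In the gate of such a node, $p,g,g'$ are not parents of $b$. Hence $k_p=k_g=k_{g'}=0$, which gives $\gamma_p=\delta_{pd}\gamma_d$. Since $p$ has no siblings, $\gamma_p=0$, and the gate is dead. So every clause has a dead gate.

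Since $\delta_{ac}\ne0$, no variable has dead gates on both branches. We can therefore make the literals of all dead gates true, which satisfies the formula.

Conversely, take a satisfying assignment. Set all coefficients to $1$, except that $\lambda_{pg'}=-1$ in the gates of true literals. Then $\Lambda\in\mathcal O_R$ for every $R$. For each variable, one branch has effect zero and the other a positive effect, so $\delta_{ac}\ne0$.

Let $S$ consist of $c$ and the nodes $g,g',d$ of the gates of true literals, and let $\gamma$ be its indicator. The vector $k=L\gamma$ vanishes except at $c$, $t_r$ and those nodes $d$. All of these are parents of $b$, and $k_c=1$. The set $S\cup\{b\}$ meets every layer, so it is c-connected. This proves (∗). □

### A.3. Assumptions on Bidirected Edges

Direct effects remain easy when every arrow is assumed nonzero (Corollary 4.1). One might hope to treat bidirected edges in the same way.

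**Theorem A.1.** *Suppose every arrow and every bidirected edge is assumed to have nonzero weight. Deciding whether a given direct effect agrees in all pairs of such models with the same $\Sigma$ is $\forall\mathbb R$-hard.*

*Proof.* Deciding whether a rank-3 matroid, given by its independent sets, is representable over $\mathbb R$ is $\exists\mathbb R$-complete (Kim et al., 2024). Deleting loops and parallel copies, we may assume it is simple. Let $Q$ be its points and $Z$ its lines, that is, its flats of rank 2. Call $M\in\mathbb R^{Z\times Q}$ a *pattern matrix* if $M_{zp}=0$ exactly when $p\in z$.

In a pattern matrix, the columns of any basis are independent, because the three lines through its pairs give a nonsingular diagonal submatrix. Suppose $M$ has rank 3. The columns of a collinear triple are then dependent, because they vanish in a row that is not identically zero. So $M$ represents the matroid. Conversely, a representation gives a pattern matrix of rank 3, by evaluating an equation of each line at each point.

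Fix a basis $Q_0$. The graph has parentless nodes $Q\cup Z\cup\{s\}$, an arrow $s\to t$, and for each $j\in Q\setminus Q_0$ a node $y_j$ with parents $Q_0\cup\{j\}$. Its bidirected edges join:

- $z\in Z$ to $p\in Q$ whenever $p\notin z$;
- every node of $Q\cup\{s\}$ to $t$ and to every $y_j$;
- the nodes $y_j$ to one another.

In any allowed model, $\Omega_{ZQ}$ is a pattern matrix. Change $\lambda_{st}$ by $\eta$ and each $\lambda_{py_j}$ by $\eta_{pj}$. Since $s$ is uncorrelated with $Q\cup Z$, the new coefficients fit the same $\Sigma$ exactly when, for all $z$ and $j$,

$$\sum_{p\in Q_0\cup\{j\}}\omega_{zp}\eta_{pj}=0,\qquad \omega_{sy_j}\eta+\sum_{p\in Q_0\cup\{j\}}\omega_{pt}\eta_{pj}=0. \tag{5}$$

Suppose $\eta\ne0$. Since $\omega_{sy_j}\neq 0$, the second equation makes every vector $(\eta_{pj})_p$ nonzero. The first then puts column $j$ of $\Omega_{ZQ}$ in the span of the columns $Q_0$. So $\Omega_{ZQ}$ has rank 3, and the matroid is representable.

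Conversely, take $\Omega_{ZQ}$ to be a pattern matrix of rank 3, and choose a nontrivial dependency among the columns $Q_0\cup\{j\}$ for each $j$. Choose nonzero values $\omega_{pt}$ whose vector is orthogonal to none of these dependencies. Set the remaining edge weights to $1$, and make the diagonal of $\Omega$ large enough for positive definiteness.

Rescaling the dependencies solves (5) for any $\eta$. For small $\eta\ne0$, the second model also has nonzero weights on all edges. Hence $\lambda_{st}$ is identified exactly when the matroid is not representable. □
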